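# Hiding Between Length-Scales: How Many Gaussian Kernels Does a Fairness Test Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** MMD-B-Fair learns representations by minimizing the asymptotic power of a block test between sensitive groups, maximized over a grid of Gaussian kernels. We determine, up to constant factors, how fine this grid must be for low power on the grid to imply low power at the length-scales in between. Our results concern the population power criterion, in the worst case over pairs of distributions on $\mathbb R^d$. For a test with $m$ samples and no variance regularization, the necessary and sufficient number of kernels per octave is of order $\min\{d,(d\log^2m)^{1/3},\log^2m\}$. For the raw maximum mean discrepancy (MMD) at inverse-polynomial accuracy, it is only $\min\{\sqrt d,\log m\}$. We give matching bounds at every level of regularization between these two cases.

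## 1 INTRODUCTION

A learned representation is often passed to users whose models its designer will never see. To hide a sensitive attribute from them, it must withstand more than the particular test used in training. An encoder trained against a few tests has no reason to remove information that those tests happen to miss.

Deka and Sutherland (2023) meet this issue in MMD-B-Fair, which trains an encoder to make a kernel two-sample test between sensitive groups powerless. They observe that an encoder could evade a single Gaussian kernel by moving information to another scale. They therefore maximize power over a grid of length-scales, and find this sufficient in their experiments.

In this work, we ask how far that observation can be turned into a guarantee. We set a modest goal: the grid need only protect against *other Gaussian kernels within its own range*. Even so, no fixed resolution suffices. For a $d$-dimensional representation and an $m$-sample test, the worst-case requirement is as follows.

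| Population criterion | Order of kernels per octave |
|---|---|
| Raw MMD, to accuracy $m^{-\Theta(1)}$ | $\min\{\sqrt d,\ \log m\}$ |
| Block power, with denominator floor $\nu=m^{-\Theta(1)}$ | $\min\{d,\ \sqrt d+\log m,\ \log m\log\log m\}$ |
| Block power, unregularized | $\min\{d,\ (d\log^2m)^{1/3},\ \log^2m\}$ |

Each entry is both an upper and a lower bound, and all three are cases of one theorem. Replacing the MMD by test power, the central design choice of MMD-B-Fair, can thus square the number of kernels required.

Section 2 reduces block power to a simpler score, and Section 3 states the results. The appendices prove the main theorem.

## 2 PRELIMINARIES

Let $P$ and $Q$ be the distributions of a representation in $\mathbb R^d$ for two sensitive groups. We make no assumptions on them. Write $M=(P+Q)/2$. The symbols $c,C$ denote positive universal constants that may change between occurrences.

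### 2.1 MMD AND BLOCK POWER

We index Gaussian kernels by $\gamma=1/(2\sigma^2)$, where $\sigma$ is the length-scale, so that $k_\gamma(x,y)=e^{-\gamma\|x-y\|^2}$. The squared MMD (Gretton et al., 2012) is

$$
F(\gamma)=\iint k_\gamma\,d(P-Q)\,d(P-Q)=\mathbb E_{\xi\sim\mathcal N(0,2\gamma I)}\,|\widehat P(\xi)-\widehat Q(\xi)|^2, \tag{1}
$$

where hats denote characteristic functions. The first expression is analytic on $\operatorname{Re}\gamma>0$.

Let $\delta$ be the difference of the kernel mean embeddings of $P$ and $Q$, and let $\Sigma$ be the sum of their covariance operators. By the Hoeffding decomposition, the $U$-statistic estimator of $F$ on $B\ge2$ pairs has variance

$$
V_B=\frac4B\langle\delta,\Sigma\delta\rangle+\frac{2}{B(B-1)}\|\Sigma\|_{\rm HS}^2.
$$

For a level-$\alpha$ test with $b$ blocks of size $B$ (Zaremba et al., 2013), and so $m=bB$ pairs in total, we study

$$
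\rho(\gamma)=\Phi\big(J(\gamma)-\Phi^{-1}(1-\alpha)\big),\qquad J(\gamma)=\frac{\sqrt b\,F(\gamma)}{\sqrt{V_B+\lambda/B}}. \tag{2}
$$

For $\lambda=0$, this is the asymptotic block power of Deka and Sutherland (2023). The term $\lambda/B$ is the regularizer they add when estimating it, and we allow any $\lambda\in[0,1]$. We use the convention $0/0=0$.

### 2.2 A NORMALIZED SCORE

Let $N(\gamma)$ be the Hilbert–Schmidt norm of the covariance operator of $M$. Equivalently, $N(\gamma)$ is the distance in $L^2(M\otimes M)$ from $k_\gamma$ to the *additive* functions $f(x)+g(y)$. This operator equals $\frac12\Sigma+\frac14\delta\otimes\delta$, so

$$
F\le4N\le4,\qquad \|\Sigma\|_{\rm HS}\le2N\le\|\Sigma\|_{\rm HS}+F/2. \tag{3}
$$

For a floor $\nu\in[0,1]$, define the *score*

$$
s(\gamma)=\frac{F(\gamma)}{N(\gamma)+\nu}\in[0,4].
$$

When $\nu=1$, the score is within a factor of two of the raw squared MMD.

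**Lemma 1.** *Put $\nu=\min\{1,\sqrt{B\lambda}\}$ and $\bar m=B\sqrt b/\max\{1,\sqrt{B\lambda}\}$, so that $\sqrt m\le\bar m\le m$. Let $x=\bar m s(\gamma)$. Then $J(\gamma)\ge x/\sqrt{8x+16}$. If $x\le2$, then also $J(\gamma)\le6x$.*

*Proof.* Let $\nu'=\sqrt{B\lambda}$ and $x'=B\sqrt b\,F/(N+\nu')$. Then $x\le x'\le2x$. By (3),

$$
B^2V_B+B\lambda\le8BFN+16N^2+\nu'^2\le(8x'+16)(N+\nu')^2,
$$

which gives the lower bound. If $x\le2$, then $F\le2(N+\nu')$, so (3) gives

$$
N+\nu'\le\|\Sigma\|_{\rm HS}+2\nu'\le3\sqrt{B^2V_B+B\lambda}.
$$

Hence $J\le3x'\le6x$. ∎

Power is therefore near $\alpha$ when $\bar ms$ is small, and near one when $\bar ms$ is large.

## 3 CHOOSING A GRID OF LENGTH-SCALES

### 3.1 THE CRITICAL RESOLUTION

Fix an accuracy $e^{-L}$ with $L\ge1$, and write $R=\log(1/\nu)\in[0,\infty]$. Define

$$
\Lambda(d,L,R)=\min\Big\{d,\ \ (dL^2)^{1/3},\ \ L^2,\ \ \sqrt d+R,\ \ L+R\ell\Big\}, \tag{4}
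$$

where $\ell=\log(2+\min\{R,L^2/R\})$.

We say that a grid $\Gamma\subset(0,\infty)$ has *mesh $h$ around $\gamma$* if $\log\Gamma$ meets every closed interval of length $h$ in $[\log\gamma-3,\log\gamma+3]$.

**Theorem 2.** *Let $d\ge1$, $L\ge1$, $\nu\in[0,1]$, and $\Lambda=\Lambda(d,L,R)$.*

*(a) If $\Gamma$ has mesh $c/\Lambda$ around $\gamma$, then for all $P,Q$ on $\mathbb R^d$,*

$$
s(\gamma)\le C\sup_{\gamma'\in\Gamma}s(\gamma')+e^{-L}.
$$

*(b) For every $A\ge1$ there is a constant $C_A$, depending only on $A$, with the following property. If $\Lambda\ge C_A$, then for every $\gamma_0>0$ there are $P,Q$ on $\mathbb R^d$ such that $s(\gamma_0)\ge e^{-L}$ and*

$$
s(\gamma)\le s(\gamma_0)/A\qquad\text{whenever }|\log(\gamma/\gamma_0)|\ge C_A/\Lambda.
$$

Part (a) is proved in Appendix A and part (b) in Appendix B. Part (b) controls all length-scales outside one narrow window, so a grid cannot make up for a gap by adding kernels elsewhere.

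### 3.2 CONSEQUENCES FOR TEST POWER

**Corollary 3.** *Fix $\alpha\in(0,1)$. Let $m=bB\ge3$, take $\nu$ as in Lemma 1, and put $\Lambda=\Lambda(d,\log m,R)$.*

*(a) If $\Gamma$ has mesh $c/\Lambda$ around $\gamma$ and $\rho\le\alpha+\varepsilon$ on $\Gamma$, then $\rho(\gamma)\le\alpha+C_\alpha(\varepsilon+1/m)$.*

*(b) Fix $\varepsilon>0$. Suppose that $\Lambda\ge C_{\alpha,\varepsilon}$ and that $\log\Gamma$ has no point within $C_{\alpha,\varepsilon}/\Lambda$ of $\log\gamma_0$. Then there are $P,Q$ on $\mathbb R^d$ with $\rho\le\alpha+\varepsilon$ on all of $\Gamma$, but $\rho(\gamma_0)\ge1-\varepsilon$.*

*Proof.* Changing $L$ by a constant factor changes (4) by at most a constant factor.

For (a), we may assume that $\varepsilon+1/m$ is small in terms of $\alpha$, since otherwise the claim is trivial. Lemma 1 then gives $\bar ms\le C_\alpha\varepsilon$ on $\Gamma$. Theorem 2(a) with $L=2\log m$ gives $\bar ms(\gamma)\le C_\alpha\varepsilon+1/m\le2$. Apply Lemma 1 again.

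For (b), use Theorem 2(b) with $L=\frac14\log m$. Since $\Lambda\le\log^2m$ is large, we have $\bar ms(\gamma_0)\ge m^{1/4}\ge\sqrt A$. For $\theta\in[0,1]$, replacing $P,Q$ by $M\pm\theta(P-Q)/2$ preserves $N$ and multiplies $F$ by $\theta^2$. Choose $\theta$ so that $\bar ms(\gamma_0)=\sqrt A$. Then $\bar ms\le1/\sqrt A$ on $\Gamma$, and Lemma 1 finishes the proof for large enough $A$. ∎

Once $\Lambda$ exceeds a constant, protecting a range of at least one octave therefore takes $\Theta(\Lambda)$ kernels per octave, and a geometric grid is optimal up to constants. The table in Section 1 corresponds to $L\asymp\log m$, with $R=0$, $R\asymp L$ and $R=\infty$ respectively.

### 3.3 HOW INFORMATION HIDES

Our examples encode the sensitive attribute in the variance of an isotropic Gaussian. For such mixtures, $F$ is the square of a Laplace transform, averaged over a window of relative width $d^{-1/2}$. Cancellation can confine the transform to a window of width $1/L$ while keeping its peak above $e^{-L}$. This explains the resolution $\min\{\sqrt d,L\}$ for the raw MMD.

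The power criterion offers a second way to hide. Components *shared by both groups* add to its denominator and cancel from its numerator. A diffuse shared component masks the signal from wider kernels, and a rare, tight one masks it from narrower kernels. The window left between the two can have width as small as $1/d$ or $1/L^2$. Regularization limits this effect by putting a floor under the denominator.

## 4 RELATED WORK

Maximizing the MMD over a family of kernels goes back to Sriperumbudur et al. (2009). Sutherland et al. (2017) and Liu et al. (2020) instead maximize a variance-normalized criterion, which Deka and Sutherland (2023) adapt to fairness. Uniform convergence results, such as those of Liu et al. (2020) and Ni and Huo (2024), control sampling error within a kernel class. The error we study comes from replacing the class by a grid, and it persists when the criterion is evaluated exactly.

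The closest work on grids is that of Schrab et al. (2023). They show that aggregating over dyadic bandwidths is minimax optimal over Sobolev balls up to an iterated logarithm, with constants depending on the dimension. Theorem 2 instead compares the grid with the best length-scale for each individual pair of distributions, and its constants do not depend on the dimension. Ramdas et al. (2015) and Yan and Zhang (2023) study bandwidth and power in structured high-dimensional models.

The nesting of Gaussian RKHSs (Steinwart et al., 2006) already implies that mesh $1/d$ suffices for the raw MMD. We know of no earlier sharp bound on the resolution, for either the MMD or the power criterion. Our analytic tools are classical: the two-constants theorem (Ransford, 1995) and Chebyshev polynomials (Borwein and Erdélyi, 1995). The contrast between $L$ and $L^2$ parallels that between the inequalities of Bernstein and Markov.

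## 5 CONCLUSION

We determined the resolution at which a grid of Gaussian kernels can stand in for all the length-scales in its range. It depends on the dimension, the sample size and the regularizer, and it can be quadratically finer for test power than for the MMD.

These are worst-case results for the population criterion (2). They do not analyze its mini-batch estimator or show that training finds our examples. One of our constructions uses shared components of mass $e^{-\Theta(\Lambda)}$, which a sample would typically miss when $\Lambda\gg\log m$. The corresponding resolution for the exact power of a permutation test remains open. Finally, a fine grid protects against Gaussian tests, which is weaker than protecting against every downstream classifier.

## A Sufficiency of a fine grid

Auxiliary notation is local to each appendix. We may assume $P\ne Q$, so that $F$ and $N$ are positive and continuous on $(0,\infty)$.

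### A.1 Changing the length-scale

Since $N$ can be arbitrarily small, we need estimates relative to $N$ itself. Write $N_\nu=N+\nu$.

**Lemma 4.** *For every $\gamma>0$ there is a finite $D\in[0,R]$ such that*

$$
|F(z\gamma)|\le C\,|e^{D(1-z)}|\,N_\nu(\gamma)\qquad(z\in\mathbb C,\ |z-1|<1), \tag{5}
$$

$$
N_\nu(z\gamma)\le C\,e^{D(1-z)_+}N_\nu(\gamma)\qquad(0<z\le2). \tag{6}
$$

*Proof.* Norms of kernels are taken in $L^2(M\otimes M)$. Put

$$
\eta=\|k_\gamma\|\le1,\qquad\kappa=k_\gamma/\eta,\qquad\tau=N(\gamma)/\eta\le1,\qquad e^{-D}=\max\{\eta,\nu\}.
$$

For $x\ge0$, considering the cases $\eta\ge\nu$ and $\eta<\nu$ separately gives

$$
\eta^x\tau\le e^{D(1-x)}N_\nu(\gamma). \tag{7}
$$

*Step 1: a nearly additive kernel is nearly constant.* Let $\theta=\iint\kappa\,dM\,dM\in(0,1]$ and $w(x)=\theta^{-1/2}\int\kappa(x,y)\,dM(y)$. In the feature space of $\kappa$, $w$ is the coordinate along the mean embedding of $M$. Hence $0\le w\le\eta^{-1/2}$, and $\kappa_0=\kappa-w\otimes w$ is positive semi-definite and integrates to zero in each variable.

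The centered version of $\kappa$ is $\kappa_0+(w-\sqrt\theta)\otimes(w-\sqrt\theta)$. It has norm $\tau$, and both summands are positive semi-definite. Therefore $\|\kappa_0\|\le\tau$ and $\operatorname{Var}w\le\tau$. By orthogonality,

$$
1=\|\kappa\|^2=\theta^2+2\theta\operatorname{Var}w+\tau^2\le\theta+3\tau.
$$

It follows that

$$
\|\kappa-1\|^2=2(1-\theta)\le6\tau,\qquad\mathbb E(w-1)^2\le4\tau. \tag{8}
$$

*Step 2: the numerator.* For $u>0$ and $|z-1|<1$, we have

$$
|u^z-1-z(u-1)|\le C(u-1)^2.
$$

This follows from Taylor's theorem near $u=1$, and from $|u^z|\le1+u^2$ elsewhere. The measure $P-Q$ has total mass zero and satisfies $|P-Q|\le2M$. Thus (3) and (8) give

$$
|F(z\gamma)|\le\eta^{\operatorname{Re}z}\big(|z|F(\gamma)/\eta+C\|\kappa-1\|^2\big)\le C\eta^{\operatorname{Re}z}\tau.
$$

With (7), this proves (5).

*Step 3: the denominator.* For $0<z\le2$, put $c_z=\eta^{(z-1)_+}$ and $\psi(u)=c_zu^z$. Then $k_{z\gamma}=\eta^{\min\{z,1\}}\psi(\kappa)$. By (7), it suffices to show that the covariance operator for the kernel $\psi(\kappa)$ has Hilbert–Schmidt norm at most $C\tau$.

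For $u,u'\in[0,1/\eta]$ with $u'\ge1/4$, we have

$$
\psi(u)\le1+u,\qquad|\psi(u)-\psi(u')|\le4|u-u'|.
$$

Also $c_z(w^z-1)^2\le4(w-1)^2$, because $w\le\eta^{-1/2}$.

If $\tau\ge1/32$, the bound $\|\psi(\kappa)\|\le2$ suffices. Otherwise let $G=\{w\ge1/2\}$, so that $M(G^c)\le16\tau\le1/2$ by (8). Let $\varphi$ be a feature map for $\psi(\kappa)$, and put $\bar\varphi=\mathbb E[\varphi\mid G]$. Then $\|\bar\varphi\|^2\le8$. In the positive semi-definite order, the covariance operator is at most

$$
\mathbb E(\varphi-\bar\varphi)^{\otimes2}\preceq\mathbb E[1_G(\varphi-\bar\varphi)^{\otimes2}]+2\,\mathbb E[1_{G^c}\varphi^{\otimes2}]+2M(G^c)\,\bar\varphi^{\otimes2}.
$$

The Hilbert–Schmidt norm is monotone on positive operators, so we bound these three terms.

The norm of the first is the distance from $\psi(\kappa)$ to the additive functions in $L^2(G\times G,M\otimes M)$. Comparing $\psi(\kappa)$ with $\psi(w\otimes w)=c_zw^z\otimes w^z$ bounds this distance by

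$$
4\|\kappa_0\|+c_z\mathbb E(w^z-1)^2\le20\tau.
$$

The norm of the second is $2\|\psi(\kappa)1_{G^c\times G^c}\|\le C\tau$, since $\psi(\kappa)\le2+|\kappa_0|$ on $G^c\times G^c$. The norm of the third is also at most $C\tau$. ∎

### A.2 Proof of Theorem 2(a)

We use the following case of the two-constants theorem.

> **(TC)** Let $u$ be subharmonic on the upper or lower unit half-disc. If $u\le K$ there, with $K\ge0$, and its upper limits on the diameter are at most zero, then $u(\zeta)\le2K|\zeta|$.

This holds because the semicircle has harmonic measure at most $\frac4\pi\arctan|\zeta|$ at $\zeta$.

Assume $s(\gamma)>e^{-L}$, since otherwise there is nothing to prove. Let $t_*$ maximize $s(\gamma e^t)e^{-Lt^2}$ over $t\in\mathbb R$. Since $s\le4$, we have $|t_*|\le2$. Put $\gamma_*=\gamma e^{t_*}$ and $s_*=s(\gamma_*)\ge s(\gamma)$. It suffices to prove that

$$
s(\gamma_*e^t)\ge cs_*\quad\text{throughout }[-c/\Lambda,0]\text{ or throughout }[0,c/\Lambda], \tag{9}
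$$

because either interval then supplies a suitable grid point.

Apply Lemma 4 at $\gamma_*$, and define

$$
g(t)=e^{D(e^t-1)}\frac{F(\gamma_*e^t)}{F(\gamma_*)}.
$$

Then $g(0)=1$, and by (5), $g$ is analytic with $|g|\le Ce^L$ on $|t|\le1/2$. For real $t$ in this disc, (6) gives

$$
s(\gamma_*e^t)\ge cs_*\,g(t)\,e^{-D(e^t-1)_+}. \tag{10}
$$

*An upper bound on $g$.* By maximality, $s(\gamma_*e^t)\le s_*e^{L(t^2+2t_*t)}$. So the function $f(t)=c\,g(t)e^{-L(t^2+2t_*t)}$ satisfies

$$
\log|f|\le CL\ \text{ on }|t|\le\tfrac12,\qquad\log|f(t)|\le2Dt_+\ \text{ on }[-\tfrac12,\tfrac12]. \tag{11}
$$

Applying (TC) to $\log|f(-\zeta^2/2)|$ shows that, for complex $|t|\le1/2$,

$$
\log|f(t)|\le CL\sqrt{|t|},\qquad\log|g(t)|\le C+CL\sqrt{|t|}. \tag{12}
$$

*A lower bound on $g$.* In (1), changing $\gamma_*$ to $\gamma_*e^t$ multiplies the Gaussian density by

$$
\exp\Big(\frac{\|\xi\|^2}{4\gamma_*}(1-e^{-t})-\frac{dt}2\Big).
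$$

Apply Jensen's inequality under the law proportional to $|\widehat P-\widehat Q|^2\,d\mathcal N(0,2\gamma_*I)$. This yields a number $y\ge0$, independent of $t$, such that

$$
\log\frac{F(\gamma_*e^t)}{F(\gamma_*)}\ge y(1-e^{-t})-\frac{dt}2. \tag{13}
$$

Put $\beta=y+D-d/2$. Since $e^t-1\ge1-e^{-t}$, we obtain

$$
\log g(t)\ge\beta(1-e^{-t})-dt^2/2\qquad(-\tfrac12\le t\le\tfrac12). \tag{14}
$$

We now prove (9), according to which term attains the minimum in (4).

**Case $\Lambda=d$.** For $0\le t\le1/2$, (10) and (13) give $s(\gamma_*e^t)\ge cs_*e^{-dt/2}$.

**Case $\Lambda=\sqrt d+R$.** On the side where $\beta t\ge0$, (10) and (14) give $s(\gamma_*e^t)\ge cs_*e^{-dt^2/2-2R|t|}$.

**Case $\Lambda=L^2$.** By (12), $|g|\le C$ on $|t|\le1/(2\Lambda)$. The Schwarz lemma gives $g\ge1/2$ on $[-c/\Lambda,0]$. Now apply (10).

**Case $\Lambda=(dL^2)^{1/3}$.** Here $L\le d\le L^4$. At $t=\frac12(L/d)^{2/3}$, each of $1$, $dt^2$ and $L\sqrt t$ is at most $2\Lambda t$. Comparing (12) with (14) at this point gives $\beta\le C\Lambda$. Since $d\le\Lambda^2$, (14) then gives $g\ge c$ on $[-1/(2\Lambda),0]$. Apply (10).

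**Case $\Lambda=L+R\ell$.** Here $R\le2L^2$. Let $r=\frac12\min\{1,L^2/R^2\}$, so that $1/r\le6\Lambda$ and $L/\sqrt r\le3\Lambda$. The function

$$
H(\zeta)=\operatorname{Re}\zeta-\pi^{-1}\operatorname{Im}(\zeta\log\zeta)
$$

is harmonic on the upper half-disc and equals $\zeta_+$ on the diameter. It also satisfies $|H(\zeta)|\le|\zeta|\log(e/|\zeta|)\le1$.

By (11) and (12), we may apply (TC) to $\log|f(r\zeta)|-2RrH(\zeta)$ with $K=CL\sqrt r+2Rr$. Together with conjugate symmetry, this gives

$$
\log|f(t)|\le C|t|\Big(\frac L{\sqrt r}+R\log\frac{er}{|t|}\Big)\qquad(|t|\le r).
$$

Take $|t|=1/(6\Lambda)$. If $R>0$, then $2rR=\min\{R,L^2/R\}$, so

$$
R\log(6er\Lambda)=R\log(6erR)+R\log(\Lambda/R)\le CR\ell+\Lambda\le C\Lambda.
$$

If $R=0$, this term is absent. Thus $|g|\le C$ on the circle $|t|=1/(6\Lambda)$. The Schwarz lemma and (10) again give (9). ∎

## B Necessity of a fine grid

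Let $U\sim\chi_d^2/d$. Then $\operatorname{Var}U=2/d$, $\Pr(U\ge1)\ge c$, and $\mathbb Ee^{-tU}=(1+2t/d)^{-d/2}$. In particular, $\mathbb Ee^{t(U-1)}\le e^{2t^2/d}$ for $0\le t\le d/4$.

Write $T_q$ for the Chebyshev polynomial of degree $q$. The identity $T_q(\cosh\theta)=\cosh q\theta$ gives

$$
\tfrac12e^{q\sqrt v}\le T_q(1+v)\le\cosh(q\sqrt{2v})\qquad(0\le v\le1). \tag{15}
$$

We also use two standard facts about a real polynomial of degree at most $q$ that is bounded by one on $[-1,1]$ (Borwein and Erdélyi, 1995). Its modulus is at most $T_q$ on $[1,\infty)$, and at most $C^q$ on any fixed complex disc.

### B.1 From polynomials to distributions

**Lemma 5.** *Let $w(u)$ be a nonzero real polynomial of degree at most $q$ in $e^{-u}$, with $w(0)=0$ and $|w(u)|\le1$ for $u\in[0,1]$. Let $a\ge0$, and let $p\in(0,1]$ satisfy $p\ge\nu$. Define*

$$
\Psi(\gamma)=\mathbb E\big[e^{-2a\gamma U}w(\gamma U)^2\big],\qquad n(\gamma)=\Big(1+\frac{8a\gamma}d\Big)^{-d/4},\qquad\bar s=\frac{\Psi}{\max\{n,p\}}.
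$$

*For every $\varepsilon>0$ there are $P,Q$ on $\mathbb R^d$ and a number $0<Z\le C^q$ such that, on all of $(0,\infty)$,*

$$
c\,\bar s\le Zs\le C\bar s+\varepsilon.
$$

*Proof.* Write $w(u)=\sum_{j=0}^qw_je^{-ju}$ and put $Z=(\sum_j|w_j|)^2$. Then $\sum_jw_j=0$. The polynomial $\sum_jw_jx^j$ is bounded by one on $[1/e,1]$, so the growth bound above and Cauchy's estimate give $Z\le C^q$.

Let $G_a=\mathcal N(0,(a/d)I)$. For $\Delta\ge1$, let $M_0$ be the law of $X\pm\Delta e_1$, where the sign is independent and uniform and $X\sim(1-p/2)G_a+(p/2)\delta_0$. Set

$$
P=\tfrac12M_0+Z^{-1/2}\sum_j(w_j)_+G_{a+j},\qquad Q=\tfrac12M_0+Z^{-1/2}\sum_j(w_j)_-G_{a+j}.
$$

These are probability measures. In (1), $\|\xi\|^2/(2d)$ has the law of $\gamma U$, so $F=\Psi/Z$.

The uncentered covariance operator of any translate of $G_{a+j}$ has Hilbert–Schmidt norm $(1+8(a+j)\gamma/d)^{-d/4}\le n(\gamma)$. The triangle inequality gives $N\le n+p$. Since $\nu\le p$, this proves the lower bound on $Zs$.

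For the upper bound, note that $M$ is symmetric. The kernel $\frac12(k_\gamma(x,y)-k_\gamma(x,-y))$ is the orthogonal projection of $k_\gamma$ onto the functions that are odd in both variables. These are orthogonal to additive functions, so the norm of this projection is at most $N$.

The measure $M$ dominates both $\frac18\mathcal N(\Delta e_1,(a/d)I)$ and $\frac p8\delta_{\Delta e_1}$. Restricting to each in turn, the triangle inequality and a Gaussian integral give

$$
16N(\gamma)\ge\max\Big\{n(\gamma)\big(1-e^{-4\gamma\Delta^2/(1+8a\gamma/d)}\big),\ p\big(1-e^{-4\gamma\Delta^2}\big)\Big\}.
$$

Since $w(0)=0$, we have $\Psi(\gamma)=O(\gamma^2)$ as $\gamma\to0$. Hence $Zs\le\varepsilon$ on some interval $(0,\gamma_-]$, uniformly in $\Delta\ge1$. Now choose $\Delta$ so large that $N\ge\max\{n,p\}/32$ on $[\gamma_-,\infty)$. ∎

We now prove Theorem 2(b). Put $h=C_A/\Lambda\le1$. Since $d,L^2\ge\Lambda\ge C_A$, both $d$ and $L$ may be assumed large. Rescaling $\mathbb R^d$ moves a peak to any prescribed $\gamma_0$.

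By Lemma 5, it therefore suffices to find $w,a,p$ and some $\gamma_0$ such that

$$
q\le c_1L,\qquad\bar s(\gamma_0)\ge c,\qquad\sup_{|\log(\gamma/\gamma_0)|\ge h}\bar s(\gamma)\le\frac{\bar s(\gamma_0)}{CA}. \tag{16}
$$

Here $c_1$ is a small universal constant, chosen so that $Z\le e^{L/2}$. We distinguish two cases, using a large universal constant $K_0$.

### B.2 Masking: the case $R\ge\Lambda/K_0$

Both cases use the increasing change of variable

$$
v=v(u)=\frac{e^{-1}-e^{-u}}{1-e^{-1}}\in[-1,1).
$$

It satisfies $v(0)=-1$, $v(1)=0$ and $v_+\le(u-1)_+$. Also $v(1+x)\ge x/4$ for $0\le x\le1$.

Let $a=c_2\Lambda$, and let $q$ be the largest odd integer at most $\min\{c_1L,a\}$. Set

$$
w=T_q(1+v),\qquad g=\frac{q^2}{8a},\qquad x=\Big(\frac q{8a}\Big)^2.
$$

Then $w$ satisfies the assumptions of Lemma 5, and we have $q\sqrt x=g$ and $ax=g/8$. The first three terms of (4) give

$$
\frac ad\le c_2,\qquad\frac{a^2}{dg}\le32\max\Big\{c_2,\frac{c_2^3}{c_1^2}\Big\},\qquad g\ge\frac1{32}\min\Big\{a,\frac{c_1^2}{c_2}\Big\}.
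$$

Choose $c_2$ small in terms of $A$, and then choose $C_A$ large. This makes $a/d$ and $a^2/(dg)$ as small as we wish, and makes $g$ and $ah$ as large as we wish.

Put $\chi=\Psi/n$, $\Omega(y)=\mathbb E\,w(yU)^2$ and $z=4a\gamma/d$. Exponentially tilting the law of $U$ gives

$$
\chi(\gamma)=\Big(\frac{1+2z}{(1+z)^2}\Big)^{d/4}\Omega\Big(\frac\gamma{1+z}\Big).
$$

The first factor lies between $e^{-4a^2\gamma^2/d}$ and one.

For $y\le1$, (15) and the arithmetic–geometric mean inequality give

$$
w(yU)^2\le e^{3q\sqrt{(U-1)_+}}\le e^{g/4+72a(U-1)_+}.
$$

Therefore

$$
\sup_{\gamma\le1}\chi(\gamma)\le2e^{g/4+Ca^2/d}\le e^{g/3}. \tag{17}
$$

Next consider $\gamma_1=1+2x\le2$. Provided $a^2/(dg)\le1/128$, we have $\gamma_1/(1+4a\gamma_1/d)\ge1+x$. Restricting to the event $U\ge1$ and using (15), we obtain

$$
\chi(\gamma_1)\ge c\,e^{g-16a^2/d}\ge e^{11g/12}.
$$

Let $\gamma_0$ maximize $\chi\sqrt n$ over $[1,\infty)$. A maximizer exists because $\chi\le e^{3q}$ and $n\to0$. We set $p=n(\gamma_0)$.

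This choice is admissible. Maximality and $q\le a$ give $\sqrt p\ge e^{-3q}\sqrt{n(\gamma_1)}\ge e^{-5a}$. Hence $p\ge e^{-R}=\nu$ once $c_2\le1/(10K_0)$.

Since $|(\log n)'|\le2a$, we have $n(\gamma_1)/n(1)\ge e^{-4ax}=e^{-g/2}$. Thus

$$
\bar s(\gamma_0)=\chi(\gamma_0)\ge\chi(\gamma_1)e^{-g/4}\ge e^{2g/3}.
$$

For $\gamma\le1$, (17) now gives $\bar s(\gamma)\le e^{-g/3}\bar s(\gamma_0)$. For $\gamma\ge1$, maximality gives

$$
\frac{\bar s(\gamma)}{\bar s(\gamma_0)}\le\frac{\sqrt{n(\gamma)p}}{\max\{n(\gamma),p\}}\le e^{-\frac a2|\log(\gamma/\gamma_0)|}.
$$

The last step uses $-\gamma(\log n)'(\gamma)\ge a$, which holds for $\gamma\ge1$ when $a\le d/8$. As $g$ and $ah$ are large, (16) follows.

### B.3 Cancellation: the case $R<\Lambda/K_0$

In this case (4) gives $\sqrt d\ge\Lambda/2$. We will construct a real polynomial $S$ of degree at most $c_1L$, and numbers $a\ge0$ and $\omega$, such that

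$$
\begin{gathered}
S(0)=0,\qquad S'(0)=\omega,\\
|S(v)|\le e^{av_+}\ \text{ for }v\in[-1,1],\qquad|S(v)|\le C\ \text{ for complex }|v|\le1/\omega,
\end{gathered} \tag{18}
$$

and

$$
c\Lambda\le\omega\le c_3\sqrt d,\qquad a\le\min\{8\omega,R/2\}. \tag{19}
$$

Here $c_3$ is a small universal constant. The constant in (18) does not depend on it.

*Constructing $S$.* If $L\ge\Lambda/2$, take $a=0$ and $S=\pm T_\omega$, where $\omega$ is the largest odd integer at most $\min\{c_1L,c_3\sqrt d\}$. With the appropriate sign, $S(v)=\sin(\omega\arcsin v)$, and (18) and (19) hold.

Otherwise $R\ell\ge\Lambda/2$. Then $\ell\ge K_0/2$, so $\min\{R,L^2/R\}$ is large. For an integer $K\ge1$, consider

$$
E(y)=(1+y/2)^{4K}\prod_{j=1}^K(1+iKy/j).
$$

For real $y$, comparison with an integral gives

$$
\tfrac12\sum_j\log(1+K^2y^2/j^2)\le\pi K|y|/2.
$$

Hence $|E(y)|\le e^{4Ky_+}$ for $y\ge-2$.

Let $S_0$ be the polynomial whose coefficients are the imaginary parts of those of $E$, and write $H_K=\sum_{j\le K}1/j$. Then $S_0(0)=0$, $S_0'(0)=KH_K$, and $|S_0|\le|E|$ on the real line. Bounding coefficients by their moduli also gives $|S_0(y)|\le e^{3KH_K|y|}$ for complex $y$.

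For an integer $r\ge1$, set

$$
S(v)=S_0\big(T_r(1+v)-1\big),\qquad\omega=r^2KH_K,\qquad a=8Kr^2.
$$

This polynomial has degree at most $5Kr$, satisfies $S(0)=0$ and $S'(0)=\omega$, and is bounded by one on $[-2,0]$.

The Taylor coefficients of $T_r$ at $1$ are nonnegative. So (15) gives $|T_r(1+v)-1|\le2r^2|v|$ for complex $|v|\le r^{-2}$. This proves the complex bound in (18), and the real bound for $0\le v\le r^{-2}$. For $r^{-2}\le v\le1$, we instead have

$$
|S(v)|\le T_{5Kr}(1+v)\le e^{5Kr\sqrt{2v}}\le e^{av}.
$$

Thus (18) holds for all $K$ and $r$.

Start with $K=\lfloor c\min\{R,L^2/R\}\rfloor$ and $r=\lceil R/L\rceil$. For small $c$ and large $K_0$, these satisfy $K\ge1$, $5Kr\le c_1L$, $a\le R/2$ and $\omega\ge c'R\ell$, where $c'>0$ is universal. If $\omega>c_3\sqrt d$, decrease $K$ and then $r$ toward one, in unit steps, until $\omega\le c_3\sqrt d$. Each step divides $\omega$ by at most four, so (19) holds.

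*Producing a peak.* Take

$$
w=c\,(1+v)\frac{S(v)}{\omega v},\qquad p=e^{-2a}\ge\nu,\qquad\gamma_0=1.
$$

For small $c$, (18) and the maximum principle give

$$
|w(u)|\le e^{a(u-1)_+}\min\{1,(\omega|v(u)|)^{-1}\}. \tag{20}
$$

Since $w(0)=0$, Lemma 5 applies.

The function $S(v)/(\omega v)$ equals one at zero and is bounded by $C$ on $|v|\le1/\omega$. By the Schwarz lemma, $w(u)\ge c$ whenever $|u-1|\le c/\omega$. For small $c_3$, Chebyshev's inequality places $U$ in this interval with probability at least $1/2$. Since $a\le8\omega$, it follows that $\Psi(1)\ge cp$. Also $n(1)\le e^{-2a+8a^2/d}\le Cp$. Hence $\bar s(1)\ge c$.

Finally, suppose $|\log\gamma|\ge h$. We have $|v(\gamma U)|\ge ch$ unless $|\log U|>h/2$, an event of probability at most $32/(dh^2)$. Moreover,

$$
e^{-2au+2a(u-1)_+}\le e^{-2au}+p,\qquad\big(\mathbb Ee^{-4a\gamma U}\big)^{1/2}=n(\gamma).
$$

Combining these facts with (20) and the Cauchy–Schwarz inequality yields

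$$
\Psi(\gamma)\le(n(\gamma)+p)\Big(\frac{32}{dh^2}+\frac C{(\omega h)^4}\Big)^{1/2}\le\frac{C\max\{n(\gamma),p\}}{\omega h}.
$$

Since $\omega h\ge cC_A$, this proves (16) for large enough $C_A$, and completes the proof of Theorem 2. ∎
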